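\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled]{algorithm2e}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{{\bf R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}{{\rm op}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
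\newtheorem{example}{Example}[section]

\title{Sample efficiency of minimizing convex losses of smooth models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much data is needed to find an $\ve$-stationary point of the expected loss of a smooth model, when the loss is convex and Lipschitz but not differentiable? The stochastic subgradient and prox-linear methods use $\mathcal O(\ve^{-4})$ samples, and variance reduction does not apply because the subgradients jump. We give a prox-linear method that uses $\widetilde{\mathcal O}(\sqrt m\,\ve^{-3})$ samples, where $m$ is the number of outputs of the model. The bound is independent of the number of parameters and requires only second moments. The method tracks the Gauss-Newton matrix with fresh samples, and uses its spectrum to reuse a fixed data set without overfitting. For each fixed $m$, the dependence on $\ve$ is optimal among all estimators up to logarithms, so that nonsmooth losses have the same statistical rate as smooth ones. If $m$ is unrestricted, the exponent $4$ cannot be improved.
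\end{abstract}

\noindent\textbf{Key words.} Composite minimization, sample complexity, prox-linear method, Gauss-Newton matrix, Moreau envelope, adaptive data analysis

\smallskip
\noindent\textbf{AMS Subject Classification.} \textit{Primary} 90C15, 90C26; \textit{Secondary} 62C20, 90C60.

\section{Introduction}

This paper concerns the {\em stochastic composite problem}
\begin{equation}\label{eqn:prob}
\min_x~F(x):=g(x)+\E_\xi\big[h(c(x,\xi),\xi)\big].
\end{equation}
Here $g$ is closed and convex, each loss $h(\cdot,\xi)$ is convex and $L$-Lipschitz, and each model $c(\cdot,\xi)\colon\R^d\to\R^m$ is smooth. The law of $\xi$ is known only through independent samples. Robust nonlinear regression and hinge-loss classification are typical instances. In such problems the number of parameters $d$ can be enormous, while the number of outputs $m$ is small, and often equal to one.

Let $G$ bound the Jacobian $\nabla c$, let $\beta$ be its Lipschitz constant, let $\Delta$ bound the initial gap, and set $\mu:=L\beta$. Drusvyatskiy and Paquette \cite{DP} showed that the step length of the prox-linear method is proportional to $\|\nabla F_{1/2\mu}(x)\|$, the norm of the gradient of the Moreau envelope. This quantity has since become the usual measure of stationarity. They made it smaller than $\ve$ in $\widetilde{\mathcal O}(L^2\beta G\Delta/\ve^3)$ first-order operations on deterministic problems. They also treated finite averages of scalar models, at a cost that grows with the number of terms. Stochastic methods for \eqref{eqn:prob} were studied by Duchi and Ruan \cite{DR}. Davis and Drusvyatskiy \cite{DD} proved that the stochastic subgradient and prox-linear methods need at most
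\begin{equation}\label{eqn:old}
\mathcal O\left(\frac{L^2G^2\cdot\mu\Delta}{\ve^4}\right)
\end{equation}
samples; see also \cite{DG}. To our knowledge, \eqref{eqn:old} is still the best bound that does not depend on $d$. Estimates based on uniform convergence \cite{DDgraph,Ruan} grow with the dimension, and the variance-reduced prox-linear methods of \cite{TPN,ZX} address a different problem, with the expectation inside $h$.

For smooth losses, variance reduction lowers the exponent from $4$ to $3$ \cite{spider,snvrg}. It relies on the gradient of each sample changing little from one iterate to the next. In \eqref{eqn:prob}, a sample subgradient has the form $\nabla c(x,\xi)^*s$ with $s\in\partial h$, and the factor $s$ may jump at every step. Smoothing $h$ first produces a smoothness constant of order $\ve^{-2}$, which more than cancels the gain. Moreover, $\ve^{-4}$ {\em oracle calls} are necessary for two neighboring problem classes: smooth objectives with noisy gradients \cite{ACDFSW} and Lipschitz weakly convex functions \cite{LP}. One might therefore expect \eqref{eqn:old} to be the true statistical price of a nonsmooth loss. We show that it is not.

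\begin{enumerate}
\item {\bf (Sample complexity $\ve^{-3}$ for nonsmooth losses)}
Our main result, Theorem~\ref{thm:main}, is a method that returns a point $x$ with $\E\|\nabla F_{1/2\mu}(x)\|\le\ve$ after drawing
\begin{equation}\label{eqn:new}
\widetilde{\mathcal O}\left(\frac{L^2\beta G\Delta+L^2G^2\sqrt{m\,\mu\Delta}}{\ve^3}\right)
\end{equation}
samples. The dimension $d$ does not appear, even in the logarithms. No density or margin condition is placed on the data, and $F$ itself may be nonsmooth. The constants $G$ and $\beta$ need only hold in mean square. With the other constants fixed, \eqref{eqn:new} improves on \eqref{eqn:old} whenever $m\ll\ve^{-2}$, up to logarithms.

\item {\bf (Reusing samples through the Gauss-Newton matrix)}
Although the subgradients jump, their second moment is always dominated by $L^2\,\E[\nabla c^*\nabla c]$. This Gauss-Newton matrix has trace at most $mG^2$ and varies slowly. We apply variance reduction to it, rather than to the subgradient. The subgradients are then computed from the same data at every step. We split the spectrum of the estimated matrix into dyadic bands, give each band its own pool of samples, and mask each answer with Gaussian noise. A band of high dimension reveals much about its pool. But such a band has small variance in every direction, and so it is hard to overfit. The two effects cancel, leaving only the trace.

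The idea that noise permits adaptive reuse of data is due to Dwork et al.\ \cite{DFHPRR}; see also \cite{BNSSSU}. Feldman and Steinke \cite{FS} calibrated the noise to the variance through a leave-one-out analysis. We also use per-sample budgets in the manner of Feldman and Zrnic \cite{FZ}. In private learning, gradients have been projected onto subspaces learned from auxiliary data, under low-rank assumptions \cite{KRRT,ZWB}, and dimension-free rates are known for linear models \cite{SSTT}. Our dyadic schedule is a form of nested variance reduction \cite{snvrg}. What is new is the use of separate pools for spectral bands, together with a tracked matrix that controls every possible choice of $s$. No rank assumption is needed.

\item {\bf (Optimality)}
To calibrate \eqref{eqn:new}, we prove two lower bounds in Theorem~\ref{thm:lower}. They hold for every estimator that sees the sampled functions in full, which is the global oracle model of Foster et al.\ \cite{FSSSSW}. First, $\widetilde\Omega(L^2\beta G\Delta/\ve^3)$ samples are necessary already for $m=1$. Thus the sample complexity of \eqref{eqn:prob} is $\widetilde\Theta(\ve^{-3})$ for each fixed $m$. Second, $\widetilde\Omega(\ve^{-4})$ samples are necessary if $m$ is unrestricted. The restriction to scalar models is immaterial for the operation counts in \cite[Section 7]{DP}, but it changes the statistical rate.
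\end{enumerate}

Sections~\ref{sec:not} and \ref{sec:class} fix the notation and the problem class. Section~\ref{sec:inexact} analyzes a prox-linear method driven by biased subgradients. Section~\ref{sec:gn} shows how to track the Gauss-Newton matrix, and Section~\ref{sec:reuse} builds the subgradient estimator. The main theorem is proved in Section~\ref{sec:overall}. Section~\ref{sec:lower} contains the lower bounds, with three lemmas deferred to Appendix~\ref{sec:app}.

\section{Notation}\label{sec:not}

All spaces are Euclidean, and $\|\cdot\|$ is the Euclidean norm, including on tensor products. The adjoint and the operator norm of a linear map $A$ are $A^*$ and $\|A\|_\op$, and $\preceq$ is the semidefinite order. We write $\lip(\cdot)$ for the Lipschitz constant of a map, and $t_\pm:=\max\{\pm t,0\}$. The letter $C$ denotes a positive absolute constant whose value may change between occurrences. The symbol $\E_\xi$ is the expectation over a fresh sample $\xi$, with everything else held fixed, while $\E$ averages over all randomness.

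A function $F$ is {\em $\mu$-weakly convex} if $F+\frac\mu2\|\cdot\|^2$ is convex. For such a proper closed function, the {\em Moreau envelope}
$$F_{1/2\mu}(x):=\min_z\,\{F(z)+\mu\|z-x\|^2\}$$
is $C^1$-smooth. The minimizer $\hat x=\prox_{F/2\mu}(x)$ is unique and satisfies
\begin{equation}\label{eqn:moreau}
\nabla F_{1/2\mu}(x)=2\mu(x-\hat x)\in\partial F(\hat x);
\end{equation}
see \cite[Section 2]{DD}.

\section{The stochastic composite problem class}\label{sec:class}

We impose the following conditions on \eqref{eqn:prob}, with known constants $L,\beta,G,\Delta>0$.
\begin{enumerate}
\item The function $g\colon\R^d\to\R\cup\{\infty\}$ is known, proper, closed, and convex.
\item Each $h(\cdot,\xi)\colon\R^m\to\R$ is convex and $L$-Lipschitz.
\item Each $c(\cdot,\xi)\colon\R^d\to\R^m$ is $C^1$-smooth, and for all $x,y\in\dom g$ we have
$$\E_\xi\|\nabla c(x,\xi)\|_\op^2\le G^2,\qquad \E_\xi\|\nabla c(x,\xi)-\nabla c(y,\xi)\|_\op^2\le\beta^2\|x-y\|^2 .$$
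\item The expectation in \eqref{eqn:prob} is finite at a known point $x_0\in\dom g$, and $F(x_0)-\inf F\le\Delta$.
\end{enumerate}
We take $h$, $c$, and a selection of subgradients of $h$ to be jointly measurable. Drawing a {\em sample} $\xi$ gives access to the pair of functions $h(\cdot,\xi)$, $c(\cdot,\xi)$. The pair may be stored and evaluated repeatedly, and the cost of a method is the number of samples it draws.

\subsection{Motivating examples}

\begin{example}[Robust regression]
Let $\xi=(a,b)$, and let $c(x,\xi)$ be the prediction of a smooth model at the input $a$. The choice $h(t,\xi)=|t-b|$ gives least absolute deviations, and a tilted absolute value gives quantile regression. With $c(x,\xi)=\ip{a,x}^2$, a bounded $\dom g$, and $\E\|a\|^4<\infty$, one obtains robust phase retrieval. In each case $m=1$.
\end{example}

\begin{example}[Classification]
The hinge loss $h(t,\xi)=(1-bt)_+$ of a network with smooth activations has $m=1$. For the multiclass hinge loss, $m$ is the number of classes.
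\end{example}

\begin{example}[Finite sums]
If $\xi$ is uniform on a finite set and $m=1$, then \eqref{eqn:prob} is the problem of \cite[Section 7]{DP}. The estimate \eqref{eqn:new} bounds how many terms must be read, however long the sum is.
\end{example}

\subsection{The convex model}

Linearizing each sampled map at $x\in\dom g$ gives the convex functions
$$f(z;x):=\E_\xi\, h\big(c(x,\xi)+\nabla c(x,\xi)(z-x),\xi\big),\qquad F(z;x):=g(z)+f(z;x).$$

\begin{lemma}[Accuracy of the model]\label{lem:model}
For all $x,z\in\dom g$ we have $|F(z)-F(z;x)|\le\frac\mu2\|z-x\|^2$. Moreover, $F$ is $\mu$-weakly convex.
\end{lemma}
\begin{proof}
The difference is at most $L\int_0^1\E_\xi\|\nabla c(x+t(z-x),\xi)-\nabla c(x,\xi)\|_\op\|z-x\|\,dt$, which gives the first claim. For $w=\lambda x+(1-\lambda)z$ with $\lambda\in[0,1]$, we then have
$$F(w)=F(w;w)\le\lambda F(x;w)+(1-\lambda)F(z;w)\le\lambda F(x)+(1-\lambda)F(z)+\tfrac\mu2\lambda(1-\lambda)\|x-z\|^2,$$
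which is the second.
\end{proof}

\begin{remark}[Normalization]\label{rem:norm}
Replacing $c$ by $Lc$ and $h(\cdot,\xi)$ by $h(\cdot/L,\xi)$ leaves $F$ unchanged and turns $(L,\beta,G)$ into $(1,\mu,LG)$. We therefore assume $L=1$ from now on, except in the statements and discussion of Theorems~\ref{thm:main} and \ref{thm:lower}.
\end{remark}

\section{Inexact analysis of a trust-region prox-linear method}\label{sec:inexact}

Algorithm~\ref{alg:outer} approximately minimizes the convex model over a small ball, using a proximal subgradient method. The ball limits how fast the Jacobians can change. We abbreviate $J_k(\xi):=\nabla c(x_k,\xi)$, and number the inner steps consecutively by $t=1,\dots,N$, where $N:=T\tau$.

\begin{algorithm}[ht]
\DontPrintSemicolon
{\bf Initialize:} the point $x_0$, reals $r,\eta>0$, and integers $T,\tau\ge1$.\;
{\bf Step $k$:} $(0\le k<T)$ Set $z_0=x_k$.\;
\For{$i=0,\dots,\tau-1$, with $t=k\tau+i+1$}{
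Let $\phi_t(\xi)=J_k(\xi)^*s(\xi)$, where $s(\xi)\in\partial h\big(c(x_k,\xi)+J_k(\xi)(z_i-x_k),\xi\big)$.\;
Obtain an estimate $v_t$ of $\bar v_t:=\E_\xi\phi_t(\xi)$.\;
Set $z_{i+1}=\argmin\big\{g(z)+\ip{v_t,z}+\frac1{2\eta}\|z-z_i\|^2:\|z-x_k\|\le r\big\}$.\;
}
Set $x_{k+1}=\frac1\tau(z_1+\dots+z_\tau)$.\;
{\bf Output:} a point $x_{\rm out}$ chosen uniformly from $x_0,\dots,x_{T-1}$.\;
\caption{Trust-region prox-linear method}\label{alg:outer}
\end{algorithm}

Notice that the function $\phi_t$ is determined by $v_1,\dots,v_{t-1}$ and satisfies
\begin{equation}\label{eqn:dom}
|\ip{\phi_t(\xi),w}|\le\|J_k(\xi)w\|\qquad\text{for all }w\in\R^d.
\end{equation}

\begin{proposition}[Convergence with biased subgradients]\label{prop:outer}
Let $V\ge G$ and $\delta\ge0$. Suppose that
\begin{equation}\label{eqn:oracle}
\E\|v_t\|^2\le V^2\qquad\text{and}\qquad\E\ip{\bar v_t-v_t,w}\le\delta
\end{equation}
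for every $t$ and every measurable function $w$ of $v_1,\dots,v_{t-1}$ with $\|w\|\le1$. Then with $\eta=r/(2V\sqrt\tau)$, we have
$$\E\|\nabla F_{1/2\mu}(x_{\rm out})\|\le\frac{2\Delta}{rT}+\frac{3\mu r}2+\frac{4V}{\sqrt\tau}+4\delta .$$
\end{proposition}
\begin{proof}
Fix $k$, and set $x=x_k$, $\hat x=\prox_{F/2\mu}(x)$, and $\rho=\|\hat x-x\|$. Since $F+\mu\|\cdot-x\|^2$ is $\mu$-strongly convex, we have $F(\hat x)\le F(x)-\frac32\mu\rho^2$. Lemma~\ref{lem:model} then gives $F(\hat x;x)\le F(x)-\mu\rho^2$. Let $z^*$ be the projection of $\hat x$ onto the ball of radius $r$ around $x$. Convexity of the model and \eqref{eqn:moreau} yield
\begin{equation}\label{eqn:decrease}
F(z^*;x)\le F(x)-\mu\rho\min\{\rho,r\}\le F(x)-\tfrac r2\|\nabla F_{1/2\mu}(x)\|+\tfrac14\mu r^2 .
\end{equation}
The function $f(\cdot;x)$ is $G$-Lipschitz, and $\bar v_t$ is one of its subgradients at $z_i$. Together with the definition of $z_{i+1}$, this gives
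\begin{align*}
f(z_{i+1};x)-f(z^*;x)&\le G\|z_{i+1}-z_i\|+\ip{\bar v_t,z_i-z^*},\\
g(z_{i+1})-g(z^*)&\le\ip{v_t,z^*-z_{i+1}}+\tfrac1{2\eta}\big(\|z^*-z_i\|^2-\|z^*-z_{i+1}\|^2-\|z_{i+1}-z_i\|^2\big).
\end{align*}
Adding the two and maximizing over $\|z_{i+1}-z_i\|$, we obtain
$$F(z_{i+1};x)-F(z^*;x)\le\frac{\|z^*-z_i\|^2-\|z^*-z_{i+1}\|^2}{2\eta}+\frac\eta2(G+\|v_t\|)^2+\ip{\bar v_t-v_t,z_i-z^*}.$$
Average over $i$ and apply \eqref{eqn:oracle} with $w=(z_i-z^*)/2r$. The result is
$$\E[F(x_{k+1};x)-F(z^*;x)]\le\frac{r^2}{2\eta\tau}+2\eta V^2+2r\delta=\frac{2rV}{\sqrt\tau}+2r\delta .$$
Combine this with \eqref{eqn:decrease} and $F(x_{k+1})\le F(x_{k+1};x)+\frac12\mu r^2$. Summing over $k$ and dividing by $rT/2$ completes the proof.
\end{proof}

Using one fresh sample for each $v_t$ gives $V=G$ and $\delta=0$, and recovers \eqref{eqn:old}. Our task is to answer the same $N\approx\ve^{-4}$ adaptively chosen queries with bias $\delta\approx\ve$, from only about $\ve^{-3}$ samples.

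\section{Tracking the Gauss-Newton matrix}\label{sec:gn}

In view of \eqref{eqn:dom}, we seek a matrix of small trace that controls $\|J_k(\xi)w\|$ for all directions $w$ at once.

\subsection{Interlude: a single random matrix}

We use the intrinsic-dimension Bernstein inequality, which originates with Minsker \cite{Minsker}, in the form given in \cite[Theorem 7.7.1]{Tropp}.

\begin{theorem}[Matrix Bernstein]\label{thm:bern}
Let $Y_1,\dots,Y_s$ be independent symmetric random matrices with $\E Y_i=0$, $Y_i\preceq I$, and $\sum_i\E Y_i^2\preceq W$. Set $v=\|W\|_\op$. Then for $t\ge\sqrt v+1/3$, we have
$$\PP\Big\{\lambda_{\max}\Big(\sum_iY_i\Big)\ge t\Big\}\le\frac{4\tr W}{v}\exp\Big(-\frac{t^2/2}{v+t/3}\Big).$$
\end{theorem}

\begin{lemma}[Bounded matrices]\label{lem:bounded}
Let $X$ be a random matrix with $0\preceq X\preceq I$, $\tr X\le m$, and mean $\Sigma$. Let $\widehat\Sigma$ be the average of $s$ independent copies $X_i$. Then $\E[\lambda_{\max}(\Sigma-2\widehat\Sigma)_+]\le C\log(2ms)/s$.
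\end{lemma}
\begin{proof}
Set $\lambda=20\log(2ms)/s$. Since $\Sigma\preceq I$, we may assume $\lambda\le1$, so that $s\ge s\lambda>13$. Put $M=\Sigma+\lambda I$ and $Y_i=M^{-1/2}(\Sigma-X_i)M^{-1/2}$. Then $Y_i\preceq I$ and
$$\sum_i\E Y_i^2\preceq s\,\E\big[(M^{-1/2}XM^{-1/2})^2\big]\preceq\tfrac s\lambda\,\Sigma M^{-1}.$$
Raise the top eigenvalue of the last matrix to $v=s/\lambda$, and call the result $W$. It satisfies $\tr W/v\le1+m/\lambda\le2ms$. Theorem~\ref{thm:bern} with $t=s/2$ shows that $\Sigma-\widehat\Sigma\preceq\frac12M$, that is $\Sigma-2\widehat\Sigma\preceq\lambda I$, except with probability $8ms\,e^{-s\lambda/10}\le2/s$. The expectation is therefore at most $\lambda+2/s$.
\end{proof}

With only a second moment, rare large Jacobians rule out such a semidefinite bound. The following weaker statement survives, and it is what we need.

\begin{lemma}[Weighted domination]\label{lem:weighted}
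Let $D(\xi)$ be a random $m\times d$ matrix with $\E_\xi\|D(\xi)\|_\op^2\le B^2$, where $B>0$. Let $H$ be the average of $D^*D$ over $s$ independent samples. Then there is a function $\Gamma\ge0$ of these samples with $\E\Gamma\le CB\log(2ms)/\sqrt s$, such that
$$\E_\xi\big[\omega(\xi)\|D(\xi)w\|\big]\le\sqrt{2\ip{w,Hw}\,\E_\xi[\omega^2]}+\Gamma$$
holds simultaneously for all $\|w\|\le1$ and all measurable weights $\omega$ with values in $[0,1]$.
\end{lemma}
\begin{proof}
Define the strata $\Xi_0=\{\|D\|_\op\le B\}$ and $\Xi_l=\{2^{l-1}B<\|D\|_\op\le2^lB\}$ for $1\le l\le\lceil\log_4s\rceil$. Their probabilities satisfy $\sum_l4^lp_l\le5$. Outside the strata we have $\|D\|_\op>B\sqrt s$, and this region contributes at most $B/\sqrt s$ to the left-hand side.

Let $\Sigma_l$ and $H_l$ be the true and empirical means of $\one_{\Xi_l}D^*D$, and set $e_l=\lambda_{\max}(\Sigma_l-2H_l)_+$. The Cauchy-Schwarz inequality gives
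$$\E_\xi\big[\one_{\Xi_l}\omega\|Dw\|\big]\le\sqrt{\E_\xi[\one_{\Xi_l}\omega^2]\,\ip{w,\Sigma_lw}}\le\sqrt{2\,\E_\xi[\one_{\Xi_l}\omega^2]\,\ip{w,H_lw}}+\sqrt{p_le_l}.$$
Sum over $l$, using Cauchy-Schwarz again and $\sum_lH_l\preceq H$. This proves the inequality with $\Gamma=B/\sqrt s+\sum_l\sqrt{p_le_l}$. Lemma~\ref{lem:bounded} gives $\E e_l\le C4^lB^2\log(2ms)/s$. Since $\sum_l\sqrt{4^lp_l}\le C\sqrt{\log(2s)}$, the bound on $\E\Gamma$ follows.
\end{proof}

\subsection{Following the iterates}

Applying Lemma~\ref{lem:weighted} to every $J_k$ would cost $\ve^{-2}$ samples per outer iteration, which is too many. We apply it to increments instead. Suppose $\beta r\le G$, and let $a\ge0$ be the integer with $G\le2^a\beta r<2G$. Let $k_i$ be the largest multiple of $2^i$ not exceeding $k$, and write
$$J_k=\sum_{i=0}^aD_{k,i},\qquad\text{where}\quad D_{k,a}:=J_{k_a}\quad\text{and}\quad D_{k,i}:=J_{k_i}-J_{k_{i+1}}\ \ (i<a).$$
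The map $D_{k,i}$ depends on $k$ only through $k_i$. Since consecutive iterates are within distance $r$ of each other, we have $\E_\xi\|D_{k,i}\|_\op^2\le(2^i\beta r)^2$ for all $i\le a$.

Fix an integer $b\ge1$. At the start of outer iteration $k$, for each $i\le a$ such that $2^i$ divides $k$, draw $4^ib$ fresh {\em pilot samples} and reset $H_i$ to the average of $D_{k,i}^*D_{k,i}$ over them. Then define
\begin{equation}\label{eqn:A}
A_k:=2(a+1)\,(H_0+\dots+H_a).
\end{equation}
The total number of pilot samples is
\begin{equation}\label{eqn:pilots}
\sum_{i=0}^a\lceil T/2^i\rceil\,4^ib\le2b\,(2^aT+4^a).
\end{equation}

\begin{proposition}[The tracked matrix]\label{prop:track}
Let the iterates $x_k\in\dom g$ be produced by any rule with $\|x_{k+1}-x_k\|\le r$ under which each batch of pilot samples is independent of all that precedes it. Then $\E\tr A_k\le11(a+1)mG^2$. Moreover, there are variables $\Gamma_k\ge0$, determined by $x_0,\dots,x_k$ and the pilot samples drawn so far, such that
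$$\E\Gamma_k\le\gamma:=\frac{C(a+1)\beta r\log(2m4^ab)}{\sqrt b}$$
and such that for all $\|w\|\le1$ and all weights $\omega$ with values in $[0,1]$, we have
$$\E_\xi\big[\omega\|J_kw\|\big]\le\sqrt{\ip{w,A_kw}\,\E_\xi[\omega^2]}+\Gamma_k .$$
\end{proposition}
\begin{proof}
We have $\E\tr H_i\le m(2^i\beta r)^2$, and these bounds sum to at most $\frac{16}3mG^2$. This proves the first claim. Next, condition on the past at iteration $k_i$, and apply Lemma~\ref{lem:weighted} to $D_{k,i}$ with $B=2^i\beta r$ and $s=4^ib$. Add the resulting $a+1$ inequalities, and use $\sum_i\sqrt{2\ip{w,H_iw}}\le\sqrt{\ip{w,A_kw}}$.
\end{proof}

\section{Reusing samples}\label{sec:reuse}

\subsection{The estimator}

Fix integers $\ell,n\ge1$ and set $G_j:=2^{-j}G$. Let $P_{k,0},\dots,P_{k,\ell}$ be the spectral projectors of $A_k$ for the {\em bands}
$$(G_1^2,\infty),\quad(G_2^2,G_1^2],\quad\dots,\quad(G_\ell^2,G_{\ell-1}^2],\quad[0,G_\ell^2].$$
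For $j<\ell$, every eigenvalue in band $j$ exceeds $G_j^2/4$. Hence
\begin{equation}\label{eqn:rank}
\sum_{j<\ell}G_j^2\rank P_{k,j}\le4\tr A_k .
\end{equation}
For every $j\le\ell$, every $\|w\|\le1$, and every weight $\omega$ with values in $[0,1]$, we also have
\begin{equation}\label{eqn:band}
\E_\xi\big[\omega\|J_kP_{k,j}w\|\big]\le G_j\sqrt{\E_\xi[\omega^2]}+\Gamma_k .
\end{equation}
This follows from Cauchy-Schwarz when $j=0$, and from Proposition~\ref{prop:track} otherwise.

Algorithm~\ref{alg:est} discards the last band and serves each of the others from its own pool. A sample is retired once its cumulative influence exceeds a budget.

\begin{algorithm}[ht]
\DontPrintSemicolon
{\bf Initialize:} draw independent pools $S_0,\dots,S_{\ell-1}$ of $n$ samples each. Set $\sigma_j=G_j/\sqrt m$ and $\kappa=16\ell$.\;
{\bf Step $t$:} (within outer iteration $k$, with $A_k$ given by \eqref{eqn:A}) For $j<\ell$, define
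$$\chi_{t,j}(\xi)=\one\Big\{\sum_{t'\le t}\|\phi_{t'}(\xi)\|^2\le\frac{n^2\sigma_j^2}\kappa\Big\},\qquad\psi_{t,j}(\xi)=\chi_{t,j}(\xi)\,P_{k,j}\,\phi_t(\xi).$$
Draw a standard Gaussian vector $\zeta_t\in\R^d$ and return
$$v_t=\sum_{j<\ell}\Big(\frac1n\sum_{\xi\in S_j}\psi_{t,j}(\xi)+\sigma_jP_{k,j}\zeta_t\Big).$$
\caption{Subgradient estimates from reused pools}\label{alg:est}
\end{algorithm}

The functions $\chi_{t,j}$ and $\psi_{t,j}$ are determined by the pilot samples and by $v_1,\dots,v_{t-1}$. Thus the pools affect the run only through the noisy answers.

\subsection{Leaving one sample out}

Fix a step $t$, a band $j<\ell$, and one member $\xi^\circ$ of the pool $S_j$. Let $\Q$ be the law of the modified run in which the term of $\xi^\circ$ is deleted from every sum over $S_j$, with the factor $1/n$ unchanged. Under $\Q$, the sample $\xi^\circ$ is independent of all other variables. Proposition~\ref{prop:track} and \eqref{eqn:band} apply to the modified run as well. Set
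$$u_j:=\frac{NG^2}{n^2\sigma_j^2},\qquad\text{and note that}\qquad G_j\sqrt{u_j}=\frac{G\sqrt{mN}}n\quad\text{does not depend on }j.$$

\begin{lemma}[Influence of one sample]\label{lem:loo}
On the $\sigma$-field generated by all the samples and by $v_1,\dots,v_{t-1}$, the law of the true run has a density $\Lambda$ with respect to $\Q$. Setting $\omega:=\min\{|\Lambda-1|,1\}$, we have
$$\E_\Q[\omega^2]\le10u_j\qquad\text{and}\qquad\E_\Q\big[\Lambda^2\one\{\Lambda>2\}\big]\le4^{-\ell}.$$
\end{lemma}
\begin{proof}
Condition on all the samples and on the answers before a step $t'$. In both runs, $v_{t'}$ is then Gaussian with the same covariance. The two means differ by $\psi_{t',j}(\xi^\circ)/n$. This vector lies in band $j$, where the covariance is $\sigma_j^2I$. Multiplying the conditional densities gives $\Lambda=\exp(M-U/2)$, where
$$M=\sum_{t'<t}\frac{\ip{\psi_{t',j}(\xi^\circ),\zeta_{t'}}}{n\sigma_j},\qquad U=\sum_{t'<t}\frac{\|\psi_{t',j}(\xi^\circ)\|^2}{n^2\sigma_j^2},$$
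and $\zeta_{t'}$ is the noise of the modified run. The retirement rule ensures $U\le1/\kappa$. Under $\Q$, the sum $M$ has conditionally centered Gaussian increments, and $\xi^\circ$ is independent of the functions $\phi_{t'}$. Therefore $\E_\Q[M^2]=\E_\Q U\le u_j$. Since $\omega\le2|\log\Lambda|$, we deduce $\E_\Q[\omega^2]\le8\E_\Q[M^2]+2\E_\Q[U^2]\le10u_j$.

The variable $\exp(\kappa M-\kappa^2U/2)$ has mean one under $\Q$, and so $\E_\Q[\Lambda^\kappa]\le e^{\kappa/2}$. Consequently
$$\E_\Q\big[\Lambda^2\one\{\Lambda>2\}\big]\le2^{2-\kappa}e^{\kappa/2}=4\,(e^8/2^{16})^\ell\le4^{-\ell}.\qedhere$$
\end{proof}

\begin{theorem}[Quality of the estimator]\label{thm:est}
Suppose $a+1\le\ell$ and $n\le2^\ell$. Then Algorithm~\ref{alg:est} satisfies \eqref{eqn:oracle} with
$$V=7\sqrt\ell\,G\qquad\text{and}\qquad\delta=11\ell^{3/2}\,\frac{G\sqrt{mN}}n+4\ell\gamma+3\ell\,2^{-\ell}G .$$
\end{theorem}
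\begin{proof}
We begin with the second moment. The retirement rule gives $\|\psi_{t,j}\|\le n\sigma_j\le2^\ell G$. Splitting according to whether $\Lambda>2$, we obtain from Lemma~\ref{lem:loo}
$$\E\|\psi_{t,j}(\xi^\circ)\|^2=\E_\Q\big[\Lambda\|\psi_{t,j}(\xi^\circ)\|^2\big]\le2G^2+4^\ell G^2\cdot4^{-\ell}=3G^2 .$$
By convexity, the same bound holds for the average over $S_j$. The bands are orthogonal, and $\zeta_t$ is centered and independent of the past. Hence \eqref{eqn:rank} and Proposition~\ref{prop:track} give
$$\E\|v_t\|^2\le3\ell G^2+\tfrac4m\,\E\tr A_k\le47\ell G^2 .$$

We turn to the bias. Fix $w$ as in \eqref{eqn:oracle}, and set $\bar\psi_j=\E_\xi\psi_{t,j}(\xi)$ and $X_j(\xi)=\|J_k(\xi)P_{k,j}w\|$. Then
\begin{equation}\label{eqn:split}
\E\ip{\bar v_t-v_t,w}=\E\ip{P_{k,\ell}\bar v_t,w}+\sum_{j<\ell}\E\ip{P_{k,j}\bar v_t-\bar\psi_j,w}+\sum_{j<\ell}\frac1n\sum_{\xi^\circ\in S_j}\E\ip{\bar\psi_j-\psi_{t,j}(\xi^\circ),w}.
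\end{equation}
We estimate the three kinds of terms in turn.

\smallskip\noindent{\em The discarded band.} By \eqref{eqn:dom} and \eqref{eqn:band} with the weight $1$, the first term is at most $2^{-\ell}G+\gamma$.

\smallskip\noindent{\em Retired samples.} A fresh sample is independent of the run, so Markov's inequality gives $\E\,\E_\xi[1-\chi_{t,j}]\le\kappa u_j$. Using \eqref{eqn:dom}, then \eqref{eqn:band} with the weight $1-\chi_{t,j}$, and then Jensen's inequality, we get
$$\E\ip{P_{k,j}\bar v_t-\bar\psi_j,w}\le\E\,\E_\xi[(1-\chi_{t,j})X_j]\le G_j\sqrt{\kappa u_j}+\gamma .$$

\smallskip\noindent{\em Overfitting.} Set $Z=\ip{\bar\psi_j-\psi_{t,j}(\xi^\circ),w}$. Then $|Z|\le X_j(\xi^\circ)+\E_\xi X_j$. Independence of $\xi^\circ$ under $\Q$ gives $\E_\Q Z=0$ and $\E_\Q[Z^2]\le4G^2$. Since $|\Lambda-1|\le\omega+\Lambda\one\{\Lambda>2\}$, Lemma~\ref{lem:loo} yields
$$\E Z=\E_\Q[(\Lambda-1)Z]\le\E_\Q[\omega X_j(\xi^\circ)]+\E_\Q[\omega\,\E_\xi X_j]+2^{1-\ell}G .$$
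Under $\Q$, condition on everything except $\xi^\circ$. Then $\xi^\circ$ is a fresh sample, and $\omega$ is a function of it with values in $[0,1]$. Apply \eqref{eqn:band} to the first term with this weight, and to the second term with the constant weight equal to its mean. By Jensen's inequality, each of the two terms is at most $G_j\sqrt{10u_j}+\gamma$.

\smallskip
Substituting these estimates into \eqref{eqn:split}, we conclude
$$\E\ip{\bar v_t-v_t,w}\le\ell\big(4\sqrt\ell+2\sqrt{10}\big)\frac{G\sqrt{mN}}n+(3\ell+1)\gamma+(2\ell+1)2^{-\ell}G\le\delta.\qedhere$$
\end{proof}

\begin{remark}[Why the pools are separate]
The number $u_j$ measures how much the run reveals about a member of $S_j$, and it grows like $4^j$. The proof multiplies it only by the variance $G_j^2$ of the same band. With one common pool, it would pair the largest $u_j$ with the largest $G_j^2$, and the gain over \eqref{eqn:old} would be lost.
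\end{remark}

\section{Overall sample complexity}\label{sec:overall}

It remains to choose the parameters.

\begin{theorem}[Sample complexity of the composite class]\label{thm:main}
Assume the conditions of Section~\ref{sec:class}, and let $0<\ve\le\min\{LG,\sqrt{\mu\Delta}\}$. With suitable parameters, Algorithm~\ref{alg:outer} run with Algorithm~\ref{alg:est} returns a point satisfying $\E\|\nabla F_{1/2\mu}(x_{\rm out})\|\le\ve$, and the number of samples it draws is
$$\boxed{\mathcal O\left(\frac{L^2\beta G\Delta+L^2G^2\sqrt{m\,\mu\Delta}}{\ve^3}\cdot\log^6\Big(\frac{2mLG\mu\Delta}{\ve^3}\Big)\right)}.$$
The implied constant is absolute.
\end{theorem}
\begin{proof}
Normalize $L=1$ and put $K=G/\ve\ge1$. With $V=7\sqrt\ell\,G$ and $\eta$ as in Proposition~\ref{prop:outer}, choose
$$r=\frac\ve{6\mu},\quad T=\Big\lceil\frac{48\mu\Delta}{\ve^2}\Big\rceil,\quad\tau=\Big\lceil\frac{256V^2}{\ve^2}\Big\rceil,\quad n=\big\lceil528\,\ell^{3/2}K\sqrt{mN}\big\rceil,\quad b=\lceil C'\ell^6\rceil,$$
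where $\ell=\lceil C''\log(2mKT)\rceil$. Then $\beta r=\ve/6\le G$ and $2^a<12K$. Both $n$ and $2m4^ab$ are bounded by a polynomial in $\ell$ and $mKT$. Hence for any $C'$, a large enough $C''$ guarantees
$$\max\{n,\,2m4^ab,\,144\ell K\}\le2^\ell .$$
In particular, Theorem~\ref{thm:est} applies, and $\gamma\le C\ell^2\ve/\sqrt b$ with $C$ independent of $C'$ and $C''$. Fix $C'$ so that $4\ell\gamma\le\ve/48$. Each of the three terms of $\delta$ is then at most $\ve/48$. So each of the four terms in Proposition~\ref{prop:outer} is at most $\ve/4$.

The pools contain $\ell n\le C\ell^3K^2\sqrt{mT}$ samples. By \eqref{eqn:pilots}, there are at most $C\ell^6(KT+K^2)$ pilot samples. Since $T\le49\mu\Delta/\ve^2$, undoing the normalization gives the claim.
\end{proof}

\begin{remark}[Computation]
Each outer iteration computes one eigendecomposition. Each inner step makes one pass over the pools and evaluates the proximal map of $g$ restricted to a ball. The number of such operations is polynomial in $1/\ve$. The method saves data rather than arithmetic, and it does more computation than the stochastic subgradient method.
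\end{remark}

\section{Lower bounds}\label{sec:lower}

An {\em estimator} is any measurable, possibly randomized, rule that maps $n$ sampled pairs of functions to a point $x_{\rm out}$.

\begin{theorem}[Optimality]\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Fix $L,\beta,G,\Delta>0$ and let $\ve>0$ be sufficiently small. In each of the two cases below, there is a dimension $d$ in which every estimator has $\E\|\nabla F_{1/2\mu}(x_{\rm out})\|>\ve$ on some problem satisfying the conditions of Section~\ref{sec:class} with $g=0$:
\begin{align*}
\text{\rm(i)}\quad&m=1&&\text{and}\quad n\le c_0\,\frac{L^2\beta G\Delta}{\ve^3\log^7(LG/\ve)};\\
\text{\rm(ii)}\quad&m=d+1&&\text{and}\quad n\le c_0\,\frac{L^2G^2\min\{\mu\Delta,L^2G^2\}}{\ve^4\log^{10}(LG/\ve)}.
\end{align*}
\end{theorem}

We hide a unit vector $u$ so that $n$ samples locate it only to accuracy $2^{-\mathcal O(n/q)}$. We then build an objective whose nearly stationary points are all correlated with the tensor power $u^{\otimes 2^Tq}$. Finding one requires $n\gtrsim qT$. The use of a chain of variables follows Carmon et al.\ \cite{CDHS}, and the rarely informative sample follows Arjevani et al.\ \cite{ACDFSW}. A Euclidean aggregate of the links of a chain also appears in \cite{LP}. Those works bound the number of local queries; here the tensor powers are what defeat an estimator with global access. The notation introduced below is local to this section and the appendix.

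\subsection{The hidden vector}

Fix integers $q=2^\ell$ and $12\le T\le q$, and set $M=20(qT)^2$. The hidden parameter is a unit vector $\theta$ in $\Theta:=(\R^q)^{\otimes M}\otimes(\R^2)^{\otimes M}$. Define
$$\mathcal E_0:=\R\times\Theta,\qquad u:=(1,\theta)/\sqrt2,\qquad B(\alpha,w):=w-\alpha\theta .$$
A {\em probe of order} $r\in\{2,q\}$ picks one of the $M$ factors $\R^r$ of $\Theta$ and a sign vector $\epsilon\in\{\pm1\}^r$, uniformly at random. Let $\Pi$ be the orthogonal projector that acts as $\epsilon\epsilon^*/r$ on this factor and as the identity on the others. The probe reveals the subspace $\mathcal V:=\ker(\Pi B)$. This subspace contains $u$, and it is determined by $\Pi$ and $\Pi\theta$.

For $w\in\mathcal E_0^{\otimes N}$ and $I\subseteq\{1,\dots,N\}$, let $w_I$ be the component of $w$ that lies in $u^\perp$ in the positions $I$ and in $\R u$ in the other positions. These components are mutually orthogonal. Define the {\em defect}
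$$\df_r(w):=\sum_I\min\{1,|I|/r\}\,\|w_I\|^2 .$$

\begin{lemma}[Probes detect defects]\label{lem:probe}
A probe of order $r$ satisfies $\E\dist^2(w;\mathcal V^{\otimes N})\ge\frac1{20}\df_r(w)$.
\end{lemma}

A sample $\xi$ consists of the subspace $\mathcal V$ of a probe of order $q$, a Bernoulli variable $b$ of mean $1/q$, and, only if $b=1$, the subspace $\mathcal V'$ of a probe of order $2$. All choices are independent. Set $\mathcal E_t:=\mathcal E_0^{\otimes2^t}$ and $u_t:=u^{\otimes2^t}$.

\begin{lemma}[Tensor powers stay hidden]\label{lem:info}
Let $\theta$ be uniform on the unit sphere and let $n\le qT/44$. Any vector $y\in\mathcal E_{T+\ell}$ computed from $n$ samples satisfies both $\|y\|\le3$ and $\ip{y,u_{T+\ell}}\ge1/100$ with probability at most $1/5$.
\end{lemma}
\begin{proof}
Let $W\subseteq\Theta$ be the common kernel of the projectors of all revealed probes; it is independent of $\theta$. Except with probability $n^2/M\le1/20$, the probes use distinct factors. Except with probability $1/20$, at most $20n/q$ samples have $b=1$. When both events occur, we have $\dim W\ge2^{M-n}\ge10^7$ and
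$$\frac{\dim W}{\dim\Theta}\ge(1-1/q)^n\,2^{-20n/q}\ge2^{-22n/q}\ge2^{-T/2}.$$
Write $\theta=\theta'+\rho w$, where $\theta'\perp W$, $\rho\ge0$, and $w$ is a unit vector in $W$. Given $W$, the variable $\rho^2$ has mean $\dim W/\dim\Theta$ and variance at most $2\dim W/(\dim\Theta)^2$. So $\rho^2\ge2^{-T/2-1}$, except with a further probability of at most $1/20$.

Condition on the probes, the Bernoulli variables, $\theta'$, and the estimator's randomness. This fixes $y$ and $\rho$, and leaves $w$ uniform on the unit sphere of $W$. Take a uniformly random orthonormal family of $10^7$ vectors in $W$. Substituting its members for $w$ gives $10^7$ candidates for $u_{T+\ell}$, each with the correct conditional law. Any two have inner product $(1-\rho^2/2)^{2^{T+\ell}}\le e^{-32}$, so their Gram matrix has norm at most $2$. If $\|y\|\le3$, the squared inner products of $y$ with the candidates therefore sum to at most $18$. Fewer than one in twenty of the inner products can then reach $1/100$. Adding the four probabilities completes the proof.
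\end{proof}

\subsection{The objective}

The variable $x=(y,z)$ has blocks $y_j\in\mathcal E_{j+\ell}$ and $z_{j,k}\in\mathcal E_{j+k}$, for $1\le j\le T$ and $0\le k<\ell$. We write $z_{j,\ell}:=y_j$, and fix the constant $y_0:=(1,0)^{\otimes q}\in\mathcal E_\ell$. Since $\ip{(1,0),u}^2=1/2$, we have $\df_q(y_0)=1/2$. When the space is clear, we write $u$ for $u_t$.

For $y\in\mathcal E_{j-1}^{\otimes p}$ with $p\in\{q,2q\}$, let $Y_i$ be $y$ arranged as a matrix whose rows are indexed by the $i$th factor. Define $\mathcal D_j(y):=\frac1p\sum_iY_iY_i^*\in\mathcal E_j$. The $p$ factors divide the tensor positions into $p$ groups. If $\pi_I$ is the fraction of groups disjoint from $I$, then
\begin{equation}\label{eqn:decode}
\ip{\mathcal D_j(y),u}=\sum_I\pi_I\|y_I\|^2\ge\|y\|^2-\df_q(y).
\end{equation}
Set $a_j:=\sqrt{\|y_{j-1}\|^2+\|y_j\|^2}$. When $a_j>0$, define
\begin{gather*}
t_{j,0}:=\frac{\mathcal D_j(y_{j-1})+\mathcal D_j(y_j)}{a_j^2},\qquad t_{j,k}:=\frac{z_{j,k-1}\otimes z_{j,k-1}}{(a_j/20)^2+\|z_{j,k-1}\|^2}\quad(1\le k\le\ell),\\
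s_{j,k}:=\frac{\ip{z_{j,k},t_{j,k}}}{\sqrt{a_j^2+\|z_{j,k}\|^2}},\qquad e_{j,k}:=a_j\big(\tfrac1{10}-s_{j,k}\big)_+\quad(0\le k\le\ell).
\end{gather*}
When $a_j=0$, set $e_{j,k}:=0$. Thus block $j$ extracts a low power of $u$ from $y_{j-1}$ and $y_j$, squares it $\ell$ times, and compares the result with $y_j$. Let $\varrho(0)=0$, and let $\varrho'(t)$ equal $-2t$ on $[0,1]$, $4t-6$ on $[1,2]$, and $2$ on $[2,\infty)$. The known part of the objective is
$$\Phi(x):=\Psi(x)+\Lambda_1\sum_{j=1}^T\varrho(\|y_j\|),\qquad\text{where}\quad\Psi(x):=\Big(1+\sum_{j,k}e_{j,k}^2\Big)^{1/2}.$$

Put $\varphi(t):=\sqrt{1+t^2}-1$. For a closed convex cone $\mathcal C$, the function $p(w;\mathcal C):=\varphi(\dist(w;\mathcal C))$ is convex, and
\begin{equation}\label{eqn:pen}
\nabla p(w;\mathcal C)=\frac{w-\proj(w;\mathcal C)}{\sqrt{1+\dist^2(w;\mathcal C)}},\qquad\ip{\nabla p(w;\mathcal C),w}=\frac{\dist^2(w;\mathcal C)}{\sqrt{1+\dist^2(w;\mathcal C)}}.
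\end{equation}
The gradient is $1$-Lipschitz, has norm at most one, and has nonpositive inner product with every vector of $\mathcal C$. Let $\mathcal K$ be the positive semidefinite cone in $\mathcal E_t=\mathcal E_{t-1}\otimes\mathcal E_{t-1}$. It contains $u_t$, and all its elements have nonnegative inner product with $u_t$. Define
$$R(x,\xi):=\sum_{j=1}^T\big(p(y_j;\mathcal V)+p(y_j;\mathcal K)\big)+p(z;\mathcal K)+qb\cdot p(z;\mathcal V').$$
Here $\mathcal V$ and $\mathcal V'$ stand for the appropriate tensor powers, and the cones for $z$ are products over all its blocks. The sampled function and the objective are
$$f(x,\xi):=\Phi(x)+\Lambda_2R(x,\xi),\qquad F(x):=\E_\xi f(x,\xi).$$
We take $\Lambda_1=C_1\ell$ and $\Lambda_2=C_2\ell^2$, with absolute constants fixed in Appendix~\ref{sec:app}.

\begin{lemma}[Regularity]\label{lem:reg}
The function $\Psi$ is $C^1$-smooth, with $\|\nabla\Psi\|\le C\sqrt\ell$ and $\lip(\nabla\Psi)\le C\ell$. Moreover, $\|\nabla\Phi\|\le C\ell\sqrt T$, $\lip(\nabla\Phi)\le C\ell$, and $F(0)-\inf F\le C\ell T$.
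\end{lemma}

\begin{lemma}[Stationary points reveal the tensor power]\label{lem:land}
There is an absolute constant $c_1\in(0,1/50]$ such that any point with $\|\nabla F(x)\|\le\ve_0:=c_1/\sqrt\ell$ satisfies $\|y_T\|\le2$ and $\ip{y_T,u}\ge1/50$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We write $f$ as a composition with $L=1$ in two ways. The function $\Lambda_2R(\cdot,\xi)$ is Lipschitz with constant $\kappa_\xi:=\Lambda_2(2\sqrt T+1+qb)$, and its gradient is Lipschitz with constant $\Lambda_2(2+qb)$. Both constants have mean square at most $C\ell^4q$. In case (i), take $c=f$ and let $h$ be the identity. In case (ii), take
$$c(x,\xi)=\sqrt2\,\big(\Phi(x),\kappa_\xi x\big),\qquad h((t,v),\xi)=\frac t{\sqrt2}+\Lambda_2R\Big(\frac v{\sqrt2\,\kappa_\xi},\xi\Big).$$
The conditions of Section~\ref{sec:class} then hold at $x_0=0$ with $G_0=C\ell^2\sqrt q$ and $\Delta_0=C\ell T$. The smoothness constant is $\beta_0=C\ell^2\sqrt q$ in case (i) and $\beta_0=C\ell$ in case (ii), and we take $\beta_0\ge1$.

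Suppose $\|\nabla F_{1/2\beta_0}(x)\|\le\ve_0$. By \eqref{eqn:moreau}, the point $x$ lies within $1/100$ of a point covered by Lemma~\ref{lem:land}. Hence $\|y_T\|\le3$ and $\ip{y_T,u}\ge1/100$. By Lemma~\ref{lem:info}, every estimator with $n\le qT/44$ therefore has $\E\|\nabla F_{1/2\beta_0}(x_{\rm out})\|\ge\frac45\ve_0$ for some $\theta$.

Now replace $c$ by $\alpha c(\cdot/s,\xi)$ and $h$ by $\alpha h(\cdot/\alpha,\xi)$, where $\alpha\beta_0/s^2=\beta$ and $\alpha\ve_0/s=2\ve$. The expected error becomes at least $\frac85\ve$. The rescaled problem satisfies the conditions with constants $\beta,G,\Delta$, provided
$$4G_0^2/\ve_0^2\le G^2/\ve^2\qquad\text{and}\qquad4\beta_0\Delta_0/\ve_0^2\le\beta\Delta/\ve^2 .$$
The first inequality allows a power of two $q\asymp G^2/(\ve^2\ell^5)$, with $\ell\asymp\log(G/\ve)$. The second allows $T\asymp\beta\Delta/(\ve^2\ell^4\sqrt q)$ in case (i), and $T\asymp\min\{q,\beta\Delta/(\ve^2\ell^3)\}$ in case (ii). For small $\ve$, both choices are compatible with $12\le T\le q$. Substituting them into $qT/44$ and using Remark~\ref{rem:norm} proves the theorem.
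\end{proof}

\begin{remark}[What remains open]
Case (i) extends to every $m$ by appending zero outputs. Thus for small $\ve$, Theorem~\ref{thm:main} is sharp up to logarithms in all parameters when $\mu\Delta\ge mL^2G^2$. We have not shown that its second term, or the exact power of $m$, is optimal. The hard instances have doubly exponential dimension, and they satisfy the bounds on $\nabla c$ in mean square rather than almost surely.
\end{remark}

\appendix

\section{Proofs of Lemmas~\ref{lem:probe}, \ref{lem:reg}, and \ref{lem:land}}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Since $u\in\mathcal V$, the projector onto $\mathcal V^{\otimes N}$ commutes with each map $w\mapsto w_I$. We may therefore assume that $w=w_I$ is a unit vector, with $k:=|I|\ge1$. Condition on the factor chosen by the probe, and let $e_{ab}$ be the matrix units acting on that factor. With a subscript $(i)$ denoting action in position $i$, set
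$$E_{ab}=\sum_{i\in I}(B^*e_{ab}B)_{(i)},\qquad S=\sum_{i\in I}(B^*\Pi B)_{(i)}=\frac1r\sum_{a,b}\epsilon_a\epsilon_bE_{ab}.$$
The operator $B^*B$ annihilates $u$, and its eigenvalues on $u^\perp$ lie in $[1,2]$. Hence $\E\ip{w,Sw}\ge k/r$ and $\|\E Sw\|\le2k/r$.

Expand $\sum_{a,b}\|E_{ab}w\|^2$ over pairs of positions $i,i'\in I$. A pair with $i=i'$ contributes at most $2r\|B_{(i)}w\|^2\le4r$. A pair with $i\ne i'$ contributes at most $\|B_{(i)}B_{(i')}w\|^2\le4$, because $\sum_{a,b}e_{ba}\otimes e_{ab}$ swaps two factors and so has norm one. The products $\epsilon_a\epsilon_b$ with $a<b$ are centered and orthonormal. Therefore
$$\E\|Sw\|^2\le\|\E Sw\|^2+\frac2{r^2}\sum_{a,b}\|E_{ab}w\|^2\le\frac{12k^2+8rk}{r^2}.$$
Finally, $S$ is symmetric and vanishes on $\mathcal V^{\otimes N}$, so $\ip{w,Sw}\le\dist(w;\mathcal V^{\otimes N})\|Sw\|$. By Cauchy-Schwarz, $\E\dist^2(w;\mathcal V^{\otimes N})\ge k/(12k+8r)\ge\frac1{20}\min\{1,k/r\}$.
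\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Each $s_{j,k}$ is a trilinear form of norm at most one, evaluated at unit vectors $v/\|v\|$. Here $v$ is one of $(y_{j-1},y_j)$, $(y_{j-1},y_j,z_{j,k})$, and $(y_{j-1}/20,y_j/20,z_{j,k-1})$, and so $\|v\|\ge a_j/20$. Where $a_j>0$, it follows that $|s_{j,k}|\le1$, $\|\nabla s_{j,k}\|\le C/a_j$, and $\|\nabla^2s_{j,k}\|_\op\le C/a_j^2$. The function $a_j(\frac1{10}-s_{j,k})$ and its first two derivatives are thus bounded by $2a_j$, $C$, and $C/a_j$, respectively. Hence $\nabla(e_{j,k}^2)$ has norm at most $Ce_{j,k}$ and is locally $C$-Lipschitz there.

Since $e_{j,k}\le2a_j$, the gradient of $e_{j,k}^2$ exists, vanishes, and is continuous at points with $a_j=0$. A segment not contained in $\{a_j=0\}$ meets this set at most once, so the gradient is globally $C$-Lipschitz. Each block of $x$ appears in at most $2(\ell+1)$ terms of $E:=\sum e_{j,k}^2$. Therefore $\|\nabla E\|^2\le C\ell E$ and $\lip(\nabla E)\le C\ell$, which gives the bounds for $\Psi=\sqrt{1+E}$.

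The function $\varrho(\|\cdot\|)$ is $2$-Lipschitz, has a $4$-Lipschitz gradient, and is bounded below by $-3/2$. The remaining claims follow, because $R\ge0$ and $F(0)=\Psi(0)\le C\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:land}]
Fix $C_1$ so that $\Lambda_1\ge\ell+2$ and $2\Lambda_1>1+\sup\|\nabla\Psi\|$. The constants $C$ below do not depend on $C_2$, which we take sufficiently large. Write $\eta_j=\ip{y_j,u}$. Call a point {\em clean} if each $z_{j,k}$ with $k<\ell$ is a nonnegative multiple of $u$, and
$$\|y_j\|\le2,\qquad\eta_j\ge0,\qquad\df_q(y_j)\le\tfrac12\|y_j\|^2\qquad\text{for all }j.$$

\smallskip\noindent{\em Step 1: if $\|\nabla F(x)\|\le1$, then all $\|y_j\|\le2$, and some clean $\bar x$ satisfies $\|x-\bar x\|\le C\sqrt\ell/\Lambda_2$.}

If $\|y_j\|>2$, then by \eqref{eqn:pen} the derivative of $F$ along $y_j/\|y_j\|$ is at least $2\Lambda_1-\|\nabla\Psi\|>1$. This proves the first claim. For the second, set $\nu=\nabla(F-\Psi)(x)$, so that $\|\nu\|\le C\sqrt\ell$. Let $\nu_j$ be its $y_j$-block.

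Project each block of $z$ onto the ray $\R_+u$, and call the result $\bar z$. Write $\|z-\bar z\|^2=d_1^2+d_2^2$, where $d_1$ accounts for the components orthogonal to $u$ and $d_2$ for the negative components along $u$. Then $\dist(z;\mathcal K)\ge d_2$. Also $\dist(z;\mathcal V')\le d_1$, while $\E\dist^2(z;\mathcal V')\ge d_1^2/40$ by Lemma~\ref{lem:probe}. Since $\varphi(t)/t^2$ is decreasing, we get $\E\,p(z;\mathcal V')\ge\varphi(d_1)/40$. The part of $\E R$ that depends on $z$ is convex and vanishes at $\bar z$. Hence
$$\tfrac{\Lambda_2}{40}\,\varphi\big(\tfrac12\|z-\bar z\|\big)\le\|\nu\|\,\|z-\bar z\| .$$
As $\varphi(t)\ge\frac13\min\{t,t^2\}$, this forces $\|z-\bar z\|\le C\sqrt\ell/\Lambda_2$.

If $\eta_j<0$, then \eqref{eqn:pen} and $|\varrho'(t)|\le2t$ give $\ip{\nu_j,u}\le(2\Lambda_1-\Lambda_2/\sqrt5)|\eta_j|$. Thus $y_j':=y_j+(\eta_j)_-u$ always lies within $C\|\nu_j\|/\Lambda_2$ of $y_j$. If $\df_q(y_j')\le\frac12\|y_j'\|^2$, set $\bar y_j=y_j'$. Otherwise $\df_q(y_j)+(\eta_j)_-^2\ge\frac12\|y_j\|^2$, and then \eqref{eqn:pen} and Lemma~\ref{lem:probe} give
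$$\ip{\nu_j,y_j}\ge\big(\tfrac1{90}\Lambda_2-2\Lambda_1\big)\|y_j\|^2 .$$
In this case $\|y_j\|\le C\|\nu_j\|/\Lambda_2$, and we set $\bar y_j=0$. The point $\bar x=(\bar y,\bar z)$ is as required.

\smallskip\noindent{\em Step 2: descent at a clean point with $\eta_T<1/40$.}

In this step, all quantities refer to the clean point. For $k<\ell$, let {\em move} $(j,k)$ be the direction $u$ in the block $z_{j,k}$. Let move $(j,\ell)$ be the direction $u-\alpha_jy_j$ in the block $y_j$, where $\alpha_j=\eta_j/\max\{1,\|y_j\|^2\}\in[0,1]$. Denote by $\Phi'_{j,k}$ the derivative of $\Phi$ along move $(j,k)$. Terms $e_{j,k}^2$ with $a_j=0$ have zero gradient and can be ignored. In the other terms, either $z_{j,k}$ or $t_{j,k}$ remains a multiple of $u$ along every move, and so
$$s_{j,k}=\sigma_{j,k}\gamma_{j,k},\qquad\sigma_{j,k}:=\frac{\ip{z_{j,k},u}}{\sqrt{a_j^2+\|z_{j,k}\|^2}}\in[0,1],\qquad\gamma_{j,k}:=\ip{t_{j,k},u}\in[0,1].$$
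We claim that
\begin{equation}\label{eqn:moves}
\Phi'_{j,k}\le-\frac{e_{j,k}}{6\Psi}\quad\text{whenever }\gamma_{j,k}\ge\tfrac12,\qquad\text{and}\qquad\Phi'_{j,\ell}\le-2\eta_j(1-\|y_j\|^2)_+ .
\end{equation}
Note that $e_{j,k}>0$ and $\gamma_{j,k}\ge1/2$ together imply $\sigma_{j,k}<1/5$.

A move with $k<\ell$ changes only $s_{j,k}$ and $s_{j,k+1}$, and decreases neither. It raises $\sigma_{j,k}$ at the rate $(1-\sigma_{j,k}^2)^{3/2}/a_j$. This gives the claim for such moves.

Consider move $(j,\ell)$. The function $\Psi$ depends on $y_j$ only through $\eta_j$, the forms $\ip{\mathcal D_i(y_j),u}$ with $i\in\{j,j+1\}$, and $\|y_j\|^2$. By \eqref{eqn:decode}, their rates of change are
$$1-\alpha_j\eta_j\ge0,\qquad2\eta_j-2\alpha_j\ip{\mathcal D_i(y_j),u}\ge0,\qquad2\eta_j(1-\|y_j\|^2)_+ .$$
Regard these quantities as independent arguments. Then $\Psi$ is nonincreasing in $\eta_j$ and in the forms. The partial derivative of $s_{i,k}$ in $\|y_j\|^2$ is at most $2/a_i^2$ in absolute value. So that of $e_{i,k}^2$ is at most $1$, and that of $\Psi$ is at most $\ell+1$. Since $\Lambda_1\ge\ell+2$, the total contribution of $\|y_j\|^2$ to $\Phi'_{j,\ell}$ is at most $-2\eta_j(1-\|y_j\|^2)_+$. This proves the second inequality in \eqref{eqn:moves}. If moreover $\sigma_{j,\ell}<1/5$, then $\alpha_j\eta_j\le\eta_j^2\le12/25$, so $\eta_j$ grows at rate at least $1/2$. Since $\partial\sigma_{j,\ell}/\partial\eta_j\ge1/(\sqrt2a_j)$, the first inequality follows too.

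For each $j$, let $k(j)$ be the first index with $e_{j,k(j)}\ge\frac12\max_ke_{j,k}$, and set $\lambda_j=e_{j,k(j)}$. If $\lambda_j>0$, then $\gamma_{j,k(j)}\ge1/2$. Indeed, when $k(j)=0$ this follows from \eqref{eqn:decode}. Otherwise $e_{j,k(j)-1}<a_j/20$, which forces $s_{j,k(j)-1}>1/20$ and hence $\|z_{j,k(j)-1}\|>a_j/20$. Also $\Psi^2\le1+4(\ell+1)\|\lambda\|^2$.

If $\|\lambda\|\ge1/80$, combine the moves $(j,k(j))$ with coefficients $\lambda_j/\|\lambda\|$. By \eqref{eqn:moves}, the derivative of $\Phi$ in this direction is at most $-\|\lambda\|/6\Psi\le-1/(C\sqrt\ell)$.

If $\|\lambda\|<1/80$, then all $e_{j,k}\le1/40$. In this case $\|y_{j-1}\|\ge1/2$ implies $s_{j,\ell}\ge1/20$, and hence $\eta_j\ge1/40$. Since $\|y_0\|=1$ and $\eta_T<1/40$, there is a first $j\ge1$ with $\|y_j\|<1/2$, and it has $\eta_j\ge1/40$. Then $\Phi'_{j,\ell}\le-3/80$ by \eqref{eqn:moves}.

In both cases we have found a nonnegative combination $\bar v$ of moves, with a coefficient vector of norm one, along which $\Phi$ has derivative at most $-c_2/\sqrt\ell$. Here $c_2>0$ is absolute.

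\smallskip\noindent{\em Step 3: conclusion.}

Suppose that $\|\nabla F(x)\|\le1$ and $\ip{y_T,u}<1/50$. For large $C_2$, the clean point $\bar x$ of Step 1 has $\ip{\bar y_T,u}<1/40$, so Step 2 supplies a direction $\bar v$ at $\bar x$. Form $v$ from $\bar v$ by replacing each $u-\alpha_j\bar y_j$ with $u-\alpha_jy_j$, keeping all coefficients. Then $\|v\|\le3$.

Every cone in the definition of $R$ contains the direction $u$ in each of its blocks. By \eqref{eqn:pen}, we thus have $\ip{\nabla R(x,\xi),v}\le0$. Each block of $\nabla\Phi$ has norm at most $C\ell$, and $\lip(\nabla\Phi)\le C\ell$. Therefore
$$\ip{\nabla F(x),v}\le\ip{\nabla\Phi(\bar x),\bar v}+C\ell\|x-\bar x\|\le-\frac{c_2}{\sqrt\ell}+\frac C{C_2\sqrt\ell}\le-\frac{c_2}{2\sqrt\ell}$$
for large $C_2$. Hence $\|\nabla F(x)\|\ge c_2/(6\sqrt\ell)$, and the lemma holds with $c_1=\min\{c_2/7,1/50\}$.
\end{proof}

\end{document}
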